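# The Limits of Tractable Strategic Voting with Belief Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surugue and Destercke model strategic plurality voting with belief functions, and observe that their pessimistic criterion is tractable when there are polynomially many focal sets. We determine how far tractability extends when the uncertainty comes from $d$ independent undecided voters and the number of candidates is unbounded. For the pessimistic, pignistic and mixed criteria, deciding on a move is NP-hard even when its gain and its loss differ by a factor $2^{\Omega(d)}$. Here the pignistic probability is taken over score vectors, as in their model. For the pessimistic criterion, voters who hesitate between two candidates are enough. In contrast, when a move is valued by whether it improves or worsens the winner, gain and loss under the Hurwicz criterion with any fixed index strictly between 0 and 1 have a fully polynomial randomized approximation scheme. This last result uses the recent approximation scheme for common bases of two matroids.

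## 1 Introduction

A voter who considers changing her ballot must weigh the situations in which the change helps against those in which it hurts. What she knows about the other ballots is usually described by a set [4] or by a probability [6,13]. Surugue and Destercke [17] bring the two descriptions together through belief functions. They propose four decision criteria: pessimistic, pignistic, mixed and Hurwicz.

They also discuss the cost of applying these criteria. The pessimistic one reduces to flow computations when the joint belief function has polynomially many focal sets, whereas the pignistic one leads to counting problems. They ask whether an intractable probability can be weakened to a tractable set of probabilities whose lower and upper expectations are close.

The assumption on focal sets is restrictive. When the joint belief function is built from individual ballots, as in [17], $d$ voters with two focal sets each can produce $2^d$ of them. Exact evaluation is too much to expect here, since winning probabilities are already #P-hard for probabilistic voters [6]. One may still hope to recognise the clear cases, in which the gain of a move greatly exceeds its loss or the reverse. A voter is often pivotal with exponentially small probability, so we measure clarity by the ratio of gain to loss.

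We settle this question for all four criteria. Throughout, voters are independent, the number of candidates is part of the input, and moves have the utilities $1,0,-1$ used in the convergence results of [17]. Section 2 gives the definitions.

- Section 3 shows that the pessimistic, pignistic and mixed criteria are NP-hard to apply even when the ratio is $2^{\Omega(d)}$. For the pessimistic criterion this holds whether the individual ballots are necessity measures or inner measures. These are the two classes immediately above sets and probabilities in the hierarchy of [17].
- Section 4.1 shows that the Hurwicz criterion with index $0<\alpha<1$ can be applied in randomized polynomial time as soon as the ratio exceeds $1+\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is the only one of the four with this property.
- Section 4.2 answers the question of [17] for independent probabilistic voters. A tight and tractable weakening can be computed by a randomized algorithm. If its focal sets must be incomplete profiles, however, exponentially many may be needed.

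## 2 Uncertain votes and strategic decisions

### 2.1 Independent uncertain ballots

Let $M$ be a set of $m$ candidates. We write $\mathcal W(s)$ for the plurality winner of a score vector $s$, with ties broken by a fixed order $\rhd$. A *deciding voter* has a strict preference $\succ$, currently votes for $a$, and considers moving to $c$.

There are $n$ other voters. Voter $i$ is described by a mass function $\mathcal M_i$, which is a probability distribution on the nonempty subsets of $M$. The sets of positive mass are her *focal sets*. The input lists them with their rational masses. A voter is *precise* if all her focal sets are singletons, and *decided* if she is precise and has only one focal set. We let $d$ be the number of undecided voters.

Each voter independently draws a focal set $F_i$. A *completion* of $F=(F_1,\dots,F_n)$ selects one ballot from each $F_i$, and $S(F)$ is the set of score vectors of all completions. The law of $S(F)$ is the joint mass function on scores defined in [17]. For a set $A$ of score vectors, its belief, plausibility and pignistic probability are

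$$
\mathrm{Bel}(A)=\Pr[S(F)\subseteq A],\qquad
\mathrm{Pl}(A)=\Pr[S(F)\cap A\ne\emptyset],\qquad
p^*(A)=\mathbb E\,\frac{|S(F)\cap A|}{|S(F)|}.
$$

A mass function is a *necessity measure* if its focal sets are nested, and an *inner measure* if they are pairwise disjoint.

**Example 1.** A *hesitating voter* $x\to y$ has mass $1/2$ on $\{x\}$ and mass $1/2$ on $\{x,y\}$. She leans towards $x$ but has not excluded $y$. This is the voter used in [17] to introduce necessity measures.

**Example 2.** Suppose two voters draw $\{y,p,p'\}$ and $\{y',p,p'\}$. There are nine completions but only eight score vectors, because the ballots $(p,p')$ and $(p',p)$ give the same scores. Two disjoint sets of size three would give nine score vectors.

### 2.2 The decision problem

Let $e_x$ be the unit vector of candidate $x$. The utility $u(s)$ of the move is $1$, $0$ or $-1$ according as $\mathcal W(s+e_c)$ is better than, equal to, or worse than $\mathcal W(s+e_a)$. Put $G=\{s:u(s)=1\}$ and $L=\{s:u(s)=-1\}$.

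The minimum of $u$ on $S(F)$ is $1$ exactly when $S(F)\subseteq G$, and is $-1$ exactly when $S(F)$ meets $L$. The maximum behaves symmetrically. The lower and upper expectations are therefore

$$
\underline{\mathbb E}(u)=\mathrm{Bel}(G)-\mathrm{Pl}(L),\qquad
\overline{\mathbb E}(u)=\mathrm{Pl}(G)-\mathrm{Bel}(L).
$$

Each criterion of [17] thus compares a *gain* $g$ with a *loss* $\ell$. The index $\alpha\in[0,1]$ is always rational.

| Criterion | Gain $g$ | Loss $\ell$ |
|---|---|---|
| Pessimistic | $\mathrm{Bel}(G)$ | $\mathrm{Pl}(L)$ |
| Pignistic | $p^*(G)$ | $p^*(L)$ |
| Mixed | $\alpha\,\mathrm{Bel}(G)+(1-\alpha)\,p^*(G)$ | $\alpha\,\mathrm{Pl}(L)+(1-\alpha)\,p^*(L)$ |
| Hurwicz | $\alpha\,\mathrm{Bel}(G)+(1-\alpha)\,\mathrm{Pl}(G)$ | $\alpha\,\mathrm{Pl}(L)+(1-\alpha)\,\mathrm{Bel}(L)$ |

The move is accepted if $g>\ell$ and rejected if $g<\ell$. The convention at equality will not matter.

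**Definition 1.** For $\rho\ge1$, the *$\rho$-gap problem* of a criterion is to decide whether the move is accepted, given the promise that $g>\rho\ell$ or $\ell>\rho g$.

For fixed $m$, every criterion can be evaluated exactly in polynomial time. Indeed, $S(F)$ depends only on how many voters draw each subset of $M$, and dynamic programming gives the law of these numbers. From now on $m$ is part of the input.

### 2.3 Relations to existing results

Conitzer et al. [4] solve the case of a single incomplete profile by flows. Exact counting is #P-hard for plurality [1,6], as is the exact combination of general belief functions [15]. These results do not exclude good approximations.

Kenig and Kimelfeld [12] and Imber and Kimelfeld [7] obtain inapproximability of winning probabilities for other voting rules, from the hardness of testing whether the probability is zero. For plurality that test is a flow problem. In Theorems 1 and 3 below, gain and loss are both positive on every instance.

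Our main reductions encode cuts in a partition function, an idea used by Jerrum and Sinclair [9] for the Ising model. The closest analogue of our contrast between belief and plausibility is due to Feng and Guo [5]. They show that two-terminal reliability in acyclic digraphs can be approximated, while unreliability is #BIS-hard. Theorem 1 also involves an unreliability event, to which pivotality adds degree constraints.

## 3 Lower bounds

### 3.1 A common frame

Our elections have three distinguished candidates $a,c,z$ and a threshold $K\ge2$. They satisfy the following conditions.

- In every completion, $c$ has exactly $K$ votes and $a$ has at most $K-2$.
- The order $\rhd$ puts $z$ first and $c$ last.
- The deciding voter ranks $a\succ z\succ c$ above all other candidates.

We always give $K$ decided voters to $c$ and none to $a$. The candidates other than $a$ and $c$ are called *rivals*, and $\mu(s)$ is the highest score of a rival.

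**Lemma 1.** *In such an election, the score vector $s$ of a completion lies in $G$ if and only if $\mu(s)=K>s_z$. It lies in $L$ if and only if $\mu(s)=K=s_z$.*

*Proof.* If $\mu(s)<K$, then $c$ wins under both ballots. If $\mu(s)>K$, the same rival wins under both, since $c$ loses ties. If $\mu(s)=K$, the ballot $c$ elects $c$, and the ballot $a$ elects the first rival with score $K$. This rival is preferred to $c$ only if it is $z$, and it is $z$ exactly when $s_z=K$. ∎

We use the following result of Berman and Karpinski [2]. There is a constant $\gamma>0$ such that, given a loopless 3-regular graph $(V,E)$ with $\nu$ vertices and an integer $0\le k\le|E|$, it is NP-hard to distinguish between:

- *yes-instances*, in which $\mathrm{cut}(X)\ge k$ for some $X\subseteq V$;
- *no-instances*, in which $\mathrm{cut}(X)\le k-\gamma\nu$ for all $X\subseteq V$.

Here $\mathrm{cut}(X)$ counts the edges with exactly one endpoint in $X$. We fix an even integer $R$ such that

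$$
(25/24)^{R\gamma/2}\ge64. \tag{1}
$$

We may assume that $\nu$ exceeds any given constant.

### 3.2 The case of the pessimistic criterion

**Theorem 1.** *There is a constant $\kappa>0$ such that the $2^{\kappa d}$-gap problem of the pessimistic criterion is NP-hard, even if every undecided voter is a hesitating voter.*

*Proof.* **Construction.** The rivals are $z$, a root $r$, the vertices of the graph, and $R$ copies of each edge. Let $N=\lceil(3/2)^{3R/2}\rceil$, and let $h\ge1$ be an integer chosen below. The hesitating voters are:

- $N$ voters $r\to v$ for each vertex $v$;
- three voters $v\to e$, $v'\to e$ and $e\to a$ for each copy $e$ of an edge $vv'$;
- $h$ voters $a\to z$.

Thus $d=d_0+h$, where $d_0=N\nu+3R|E|$. Set $K=d+2$, so that $a$ never has more than $K-2$ votes.

In the *base completion*, every voter $x\to y$ votes for $x$. We add decided voters so that this completion gives $K$ votes to $r$, gives $K-1$ votes to every vertex and edge copy, and gives $K-h$ votes to $z$.

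We regard the hesitating voters as arcs, and call $x\to y$ *open* if she draws $\{x,y\}$. A completion is obtained from the base completion by letting some open voters switch from $x$ to $y$.

**The loss.** Candidate $z$ reaches $K$ only if all $h$ arcs into $z$ are open. If they are, switching exactly these voters gives a vector in $L$. Hence $\ell=2^{-h}$.

**The gain.** We claim that $S(F)\subseteq G$ if and only if the following three conditions hold.

1. Some arc into $z$ is not open.
2. Every vertex and every edge copy has at most one open incoming arc.
3. There is no open path $r\to v\to e\to a$.

The largest possible score of a candidate is its base score plus its number of open incoming arcs. Conditions 1 and 2 therefore say precisely that $s_z<K$ and $\mu(s)\le K$ in every completion. Assume that they hold. By Lemma 1, it remains to determine whether some completion has $\mu(s)<K$.

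Switching the three voters of an open path gives such a completion. Conversely, suppose $\mu(s)<K$. Then $r$ has lost a vote, so some voter $r\to v$ has switched. Since $v$ stays below $K$, some voter $v\to e$ has switched. Since $e$ stays below $K$, so has the voter $e\to a$. This is an open path, and the claim follows.

Consequently $g=(1-2^{-h})\pi$, where $\pi$ is the probability of conditions 2 and 3.

**Computing $\pi$.** Let $X$ be the set of vertices with an open incoming arc. There are $N^{|X|}$ ways to choose these arcs. For an edge copy $e$, we count the admissible states of its three arcs. There are two states with no open incoming arc, two for each endpoint outside $X$, and one for each endpoint in $X$. If $e$ has $j$ endpoints in $X$, the total is $6-j$.

Put $\lambda=\sqrt{25/24}$. For $j\in\{0,1,2\}$ we have

$$
6-j=6\,(2/3)^{j/2}\,\lambda^{\mathbf 1[j=1]}.
$$

As the graph is 3-regular, the values $j$ sum to $3R|X|$ over all edge copies. Therefore

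$$
\pi=2^{-d_0}\,6^{R|E|}\sum_{X\subseteq V}\theta^{|X|}\lambda^{R\,\mathrm{cut}(X)},
\qquad \theta=N(2/3)^{3R/2}\in[1,2].
$$

Let $T=2^{-d_0}6^{R|E|}\lambda^{Rk}$. In a yes-instance, $\pi\ge T$. In a no-instance, (1) gives

$$
\pi\le3^\nu\,64^{-\nu}\,T\le2^{-4\nu}T.
$$

**Choosing $h$.** The number $T$ is rational and does not depend on $h$. It lies in $[2^{-d_0},1]$, because $k\le |E|$ and $6\lambda<8$. Choose $h$ so that

$$
2^{-2\nu-1}T<2^{-h}\le2^{-2\nu}T.
$$

Then $2\nu\le h\le d_0+2\nu+1$. Thus $d=O(\nu)$, and the election is built in polynomial time. In a yes-instance, $g\ge T/2$, so $g/\ell\ge2^{2\nu-1}$. In a no-instance, $g\le2^{-4\nu}T$, so $\ell/g\ge2^{2\nu-1}$. Both bounds exceed $2^\nu$, which is at least $2^{\kappa d}$ for a suitable constant $\kappa$. ∎

**Remark 1.** The exponent has the best possible order. With hesitating voters, a nonzero loss is at least $2^{-d}$. The $2^d$-gap problem therefore amounts to testing whether $\ell=0$. This is decided by making all voters open and applying Lemma 2 below.

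The same elections show that the Hurwicz criterion is hard at and near its endpoints.

**Corollary 1.** *For some $\kappa>0$, the $2^{\kappa d}$-gap problem of the Hurwicz criterion is NP-hard for each of $\alpha=0$, $\alpha=2^{-d}$, $\alpha=1-2^{-d}$ and $\alpha=1$, even if every undecided voter is a hesitating voter.*

*Proof.* In the construction above, $\mathrm{Bel}(G)\ge2^{-d}$, since the draw with no open arc satisfies conditions 1–3. If $1-\alpha\le2^{-d}$, the Hurwicz gain lies in $[\mathrm{Bel}(G),2\,\mathrm{Bel}(G)]$ and the Hurwicz loss lies in $[\mathrm{Pl}(L)/2,\mathrm{Pl}(L)]$. A gap of $2^{2\nu-3}>2^\nu$ remains. Reversing $\succ$ and replacing $\alpha$ by $1-\alpha$ exchanges gain and loss, which gives the other two cases. ∎

We now turn to inner measures. A *ring* of length $q\ge2$ consists of $q$ voters and $q$ candidates $y_1,\dots,y_q$, called *slots*. Each slot has $K-1$ decided votes. Voter $j$ has two focal sets of mass $1/2$. Her *0-set* is $\{y_j\}$ and her *1-set* is $\{y_{j+1}\}$, with indices modulo $q$. We will enlarge these sets with candidates that are not slots.

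A draw is *consistent* if no slot lies in two of the drawn sets. In a consistent draw, if voter $j$ draws her 1-set, then so does voter $j+1$. A ring therefore has exactly two consistent draws: all 0 and all 1.

**Theorem 2.** *The $2^{d/3}$-gap problem of the pessimistic criterion is NP-hard, even if every undecided voter has two disjoint focal sets, each of size at most two and mass $1/2$. Under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(d)}$ times a polynomial in the input size.*

*Proof.* Take a CNF formula with three literals per clause. Duplicate its clauses, so that every variable occurs at least twice. Let $d_0$ be the number of literal occurrences, and set $h=2d_0+2$ and $K=h+2$.

For each variable, build a ring with one voter per occurrence. For each clause, create a candidate with $K-2$ decided votes. Each ring voter has the candidate of her clause added to her $b$-set, where $b$ is the value that falsifies her literal. Add a rival with $K$ decided votes. Finally, give $z$ exactly $K-h$ decided votes, and add $h$ voters with mass $1/2$ on each of $\{a\}$ and $\{z\}$.

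By Lemma 1, $S(F)\subseteq G$ exactly when the draw is consistent, no clause lies in three drawn sets, and fewer than $h$ voters draw $\{z\}$. If the formula has $\sigma$ satisfying assignments, it follows that

$$
g=(1-2^{-h})\,2^{-d_0}\sigma.
$$

A loss requires all $h$ voters to draw $\{z\}$. One does occur if, in addition, the rings are consistent and all ring voters vote for their slots. Hence $0<\ell\le2^{-h}$.

If $\sigma=0$, then $g=0<\ell$. Otherwise $g/\ell\ge2^{d_0+1}>2^{d/3}$, since $d=3d_0+2$. The last assertion holds because $d$ is linear in the number of clauses, and the hypothesis excludes algorithms for 3-SAT that are subexponential in this number [8]. ∎

For these voters, applying the flow method of [17] to each of the $2^d$ joint draws is thus optimal under that hypothesis, up to the constant in the exponent.

### 3.3 The case of the pignistic and mixed criteria

The next lower bound has a different source. As Example 2 shows, overlapping focal sets produce fewer score vectors, so each vector receives more pignistic weight. We use this to make independent voters interact.

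**Theorem 3.** *There is a constant $\kappa>0$ such that, for every $\alpha\in[0,1)$, the $2^{\kappa d}$-gap problem of the mixed criterion is NP-hard. In particular, this holds for the pignistic criterion. It holds even if every undecided voter has two disjoint focal sets of size at most three, and all but one of these voters have masses $1/2$.*

*Proof.* **Construction.** We start from the cut problem of Section 3.1. Set $K=2$ and $q=3R\nu$.

Each vertex receives a ring of length $9R$. We also build a *chain*, which has $q$ voters and $q+1$ slots $y_1,\dots,y_{q+1}$. It is defined like a ring, except that indices do not wrap around. One further voter, the *switch*, has mass $1-\eta$ on the first slot $\{y_1\}$ of the chain and mass $\eta$ on $\{z\}$. We choose $\eta$ below. Candidate $z$ has one decided vote.

We now pair up the ring and chain voters. A *link of type $(b,b')$* between two voters uses six new candidates, called *blockers*, each with two decided votes. The same two blockers are added to the $b$-set of the first voter and to the $b'$-set of the second. Each of the other two focal sets receives two blockers of its own. The link is *active* if the voters draw $b$ and $b'$ respectively. We create:

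- for each edge $vv'$, $R$ links of type $(0,1)$ and $R$ links of type $(1,0)$ between the rings of $v$ and $v'$;
- for each vertex $v$, $3R$ links of type $(0,0)$ between the chain and the ring of $v$.

The lengths allow every ring or chain voter to be used exactly once. There are $J=6R\nu$ links, and $d=2J+1$.

**The weight of a draw.** The blockers already have $K$ votes. By Lemma 1, a completion gives a vector in $G\cup L$ exactly when no blocker receives a further vote and no slot receives two. Thus $S(F)$ meets $G\cup L$ only if $F$ is consistent, and then in exactly one vector. This vector lies in $L$ if the switch draws $\{z\}$, and in $G$ otherwise. Also $\mathrm{Bel}(G)=0$, because a vote for a blocker is always possible.

In a consistent draw, the drawn sets are pairwise disjoint, except for the two sets of each active link. Let $\mathrm{act}(F)$ be the number of active links. Example 2 gives

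$$
|S(F)|=8^{\mathrm{act}(F)}\,9^{J-\mathrm{act}(F)}.
$$

Put $\beta=9/8$ and $C=36^{-J}$. A consistent draw contributes $\eta C\beta^{\mathrm{act}(F)}$ to $p^*(L)$ if the switch draws $\{z\}$. Otherwise it contributes $(1-\eta)C\beta^{\mathrm{act}(F)}$ to $p^*(G)$.

**Gain and loss.** In a consistent draw, let $X$ be the set of vertices whose rings draw 1. Exactly $R\,\mathrm{cut}(X)$ links between rings are active.

If the switch draws $\{y_1\}$, consistency forces the whole chain to draw 1, so none of its links is active. Hence

$$
g=(1-\alpha)(1-\eta)\,C\sum_{X\subseteq V}\beta^{R\,\mathrm{cut}(X)}.
$$

If the switch draws $\{z\}$, the chain draws a sequence $0^j1^{q-j}$ with $0\le j\le q$. This gives $Q=(q+1)2^\nu$ consistent draws. Since $\mathrm{cut}(X)\le3|X|$, each of them satisfies

$$
\mathrm{act}(F)\le R\,\mathrm{cut}(X)+3R(\nu-|X|)\le q.
$$

Equality holds for $X=\emptyset$ and $j=q$. Therefore

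$$
\eta C\beta^q\le p^*(L)\le Q\eta C\beta^q,\qquad \mathrm{Pl}(L)=Q\eta\,4^{-J}.
$$

With $\Lambda=\alpha4^{-J}+(1-\alpha)C\beta^q$, we obtain $\eta\Lambda\le\ell\le Q\eta\Lambda$.

**Choosing $\eta$.** Let $T=(1-\alpha)C\beta^{Rk}$. Since $Rk\le q$, we have $0<T\le\Lambda$. Set

$$
\eta=\frac{2^{-2\nu}T}{Q\Lambda}.
$$

This is a rational number in $(0,1/2]$ of polynomial length, and $2^{-2\nu}T/Q\le\ell\le2^{-2\nu}T$.

In a yes-instance, $g\ge T/2$, so $g/\ell\ge2^{2\nu-1}$. In a no-instance, (1) gives $\beta^{R\gamma}\ge64$ and hence $g\le2^\nu64^{-\nu}T$. Then $\ell/g\ge2^{2\nu}/(q+1)$. For large $\nu$ both bounds exceed $2^\nu$, and $d=O(\nu)$. ∎

## 4 What remains tractable

### 4.1 The case of the Hurwicz criterion

Theorems 1 and 2 show that beliefs are hard to approximate. In the Hurwicz criterion with $0<\alpha<1$, however, each belief is added to the plausibility of the same event, which is at least as large. It is then enough to approximate plausibilities and to sample from the corresponding draws.

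A *fully polynomial randomized approximation scheme* (FPRAS) estimates a quantity within a factor $1\pm\varepsilon$ with probability at least $1-\delta$. Its running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. We rely on the following theorem from two recent preprints. None of our lower bounds uses it.

**Theorem A** (OpenAI [14]; Chen and Liu [3]). *There is an FPRAS for the number of common bases of two matroids of equal rank on the same ground set, given by independence oracles.*

A *box* is a nonempty set of score vectors of total $n$ defined by integer bounds $0\le\underline s_x\le s_x\le\overline s_x\le n$. The next lemma restates the flow method of [4] in a convenient form.

**Lemma 2.** *In polynomial time, the score vectors can be partitioned into at most $4m(n+1)$ boxes on each of which $u$ is constant. Given $F$, one can determine in polynomial time which of these boxes $S(F)$ meets.*

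*Proof.* Fix the winner $w=\mathcal W(s)$ and its score $t$. These conditions amount to $s_w=t$ and $s_x\le t_x$ for $x\ne w$, where $t_x=t-1$ if $x\rhd w$ and $t_x=t$ otherwise. An extra vote for $x\ne w$ elects $x$ if $s_x=t_x$, and elects $w$ otherwise. An extra vote for $w$ elects $w$.

For each $x\in\{a,c\}\setminus\{w\}$, split according to whether $s_x=t_x$. This leaves at most four boxes, with $u$ constant on each. Whether $S(F)$ meets a box is a flow problem with lower and upper capacities. ∎

**Lemma 3.** *There is an FPRAS for $\mathrm{Pl}(B)$, where $B$ is a box. If $\mathrm{Pl}(B)>0$, the law of $F$ given $S(F)\cap B\ne\emptyset$ can be sampled within total variation distance $\tau$, in time polynomial in the input size and $1/\tau$.*

The proof, given in the appendix, identifies the draws that meet $B$ with the common bases of two matroids.

**Theorem 4.** *Let $0<\alpha<1$. For arbitrary independent voters, the Hurwicz gain and loss each have an FPRAS, whose running time is also polynomial in $1/\alpha$ and $1/(1-\alpha)$. Consequently, the $(1+\varepsilon)$-gap problem can be solved with error probability $\delta$ within such a time bound.*

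*Proof.* We use the union estimator of Karp, Luby and Madras [11]. Let $B_1,\dots,B_b$ be the boxes of Lemma 2 that make up $G$, and let $\chi(F)$ be the number of them that $S(F)$ meets. Put

$$
f(F)=\alpha\,\mathbf 1[S(F)\subseteq G]+(1-\alpha)\,\mathbf 1[\chi(F)\ge1].
$$

Both $f$ and $\chi$ are computable in polynomial time by Lemma 2. Since $f(F)=0$ whenever $\chi(F)=0$,

$$
g=\mathbb E f(F)=\sum_{j:\,\mathrm{Pl}(B_j)>0}\mathrm{Pl}(B_j)\;
\mathbb E\left[\frac{f(F)}{\chi(F)}\;\middle|\;S(F)\cap B_j\ne\emptyset\right].
$$

To test whether $\mathrm{Pl}(B_j)>0$, give each voter the union of her focal sets and apply Lemma 2. Lemma 3 estimates each nonzero $\mathrm{Pl}(B_j)$ within a factor $1\pm\varepsilon/3$.

In each conditional expectation, the variable lies in $[\xi,1]$, where $\xi=(1-\alpha)/b$. Use the sampler of Lemma 3 with $\tau=\varepsilon\xi/6$, counting a sample that misses $B_j$ as zero. By Hoeffding's inequality, $O(\tau^{-2}\log(2b/\delta))$ samples give additive error at most $2\tau$, with failure probability at most $\delta/(2b)$. This is a relative error of at most $\varepsilon/3$.

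Multiplying and summing the estimates gives $g$ within a factor $1\pm\varepsilon$. For $\ell$, replace $G$ by $L$ and exchange $\alpha$ with $1-\alpha$. Finally, for $\varepsilon\le1$, comparing estimates of $g$ and $\ell$ with relative error $\varepsilon/4$ solves the $(1+\varepsilon)$-gap problem. ∎

By Corollary 1, the dependence on $1/\alpha$ or $1/(1-\alpha)$ cannot be made polylogarithmic unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Remark 2.** For precise voters all four criteria have the same gain and loss, so Theorem 4 covers them all. It therefore also covers the variant of the pignistic criterion that averages over *completions*, since this variant replaces each voter by a precise one. By Theorem 3, averaging over *score vectors* is intractable. The space on which the pignistic transform is taken thus determines its complexity.

### 4.2 Weakening a probability

We now address the question of [17] for independent precise voters, whose joint law we denote by $P$. A mass function *weakens* $P$ if its belief function is at most $P$ on every event. Equivalently, $P$ belongs to its probability set.

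**Corollary 2.** *Given independent precise voters, a move, and $\varepsilon,\delta\in(0,1)$, one can compute a mass function on scores with at most $4m(n+1)+2$ focal sets such that, with probability at least $1-\delta$, it weakens $P$ and satisfies*

$$
\overline{\mathbb E}(u)-\underline{\mathbb E}(u)\le\varepsilon\,P(G\cup L).
$$

*The mass function and its two expectations are computed in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* Let $B_1,\dots,B_b$ be the boxes of Lemma 2 that make up $G\cup L$, and put $\zeta=\varepsilon/4$. Scaling down the estimates of Lemma 3, we obtain with probability at least $1-\delta$ numbers $w_j$ such that

$$
(1-\zeta)P(B_j)\le w_j\le P(B_j).
$$

Let $w=\sum_jw_j$. Put mass $w_j$ on $B_j$, mass $\max\{0,1-w/(1-\zeta)\}$ on $\{s:u(s)=0\}$, and the remaining mass on the whole space. (If $w>1$, the estimates have failed, and we put all the mass on the whole space.)

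The first $b+1$ sets are disjoint, and each has mass at most its probability. Hence the result weakens $P$. The function $u$ is constant on each of these sets. The remaining mass is at most $\zeta w/(1-\zeta)\le2\zeta P(G\cup L)$, and the two expectations differ by at most twice this amount. ∎

Here we grouped outcomes by their scores. The other natural approach is to forget parts of individual ballots, so that the focal sets are *incomplete profiles* $F_1\times\dots\times F_n\subseteq M^n$. This can require exponentially many focal sets even with four candidates.

**Proposition 1.** *For every $h\ge1$ there is an election with four candidates and precise voters, $3h$ of them undecided, with the following properties. First, $P(G)\ge2^hP(L)/(4h+2)$. Second, if a mass function on ballot profiles weakens $P$, has only incomplete profiles as focal sets, and satisfies $\underline{\mathbb E}(u)\ge0$, then it has at least $2^{h-1}$ focal sets.*

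*Proof.* Use the frame of Section 3.1 with $K=3h+2$ and two rivals $x,z$, each with $K-h$ decided votes. Let $2h$ voters choose uniformly between $a$ and $x$, and let $h$ voters choose uniformly between $a$ and $z$.

By Lemma 1, a gain occurs when $x$ receives exactly $h$ of these votes and $z$ fewer than $h$. A loss occurs when $z$ receives $h$ and $x$ at most $h$. Thus $P(G)\ge1/(4h+2)$ and $2^{-h-1}\le P(L)\le2^{-h}$.

Consider an incomplete profile all of whose completions are gains. The score of $x$ is constant on its intersection with the support of $P$, so the first $2h$ ballots are fixed on this intersection. Its probability, and hence its mass, is at most $4^{-h}$. But $\underline{\mathbb E}(u)\ge0$ requires $\mathrm{Bel}(G)\ge\mathrm{Pl}(L)\ge P(L)\ge2^{-h-1}$. At least $2^{h-1}$ such focal sets are needed. ∎

## 5 Conclusion and Future Works

For independent voters and an unbounded number of candidates, the criteria of [17] separate sharply. The Hurwicz criterion with a fixed interior index can be approximated to any relative accuracy. The other criteria are NP-hard to apply even when gain and loss are exponentially far apart. In particular, pessimism is easy on one incomplete profile, but becomes hard with the simplest hesitating voters.

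These are worst-case results about relative error, and our hard instances have many candidates close to the lead. It would be useful to know what happens when the focal sets are intervals of a left-right axis, as in one of the examples of [17]. We also leave open whether Theorem 3 holds when all ballots are necessity measures, and whether the algorithm of Theorem 4 can be made fast enough for real polls.

## Technical Appendix

### A Proof of Lemma 3

**Two matroids.** Let $U$ be the set of pairs $(i,A)$ such that $A$ is a focal set of voter $i$. Let $\mathcal N_1$ be the partition matroid on $U$ that allows one pair per voter. Its bases are the draws $F$.

Give each candidate $x$ exactly $\overline s_x$ seats, of which $\underline s_x$ are compulsory and the others optional. Since $B$ is nonempty, $\sum_x\underline s_x\le n\le\sum_x\overline s_x$. Call a set of seats independent if it contains at most $n-\sum_x\underline s_x$ optional seats. This defines a matroid whose bases are the sets of $n$ seats that include all compulsory ones.

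Join $(i,A)$ to every seat of every candidate in $A$. In a bipartite graph with a matroid on one side, the subsets of the other side that can be matched onto an independent set form a matroid (Perfect's theorem, see [16, Section 11.2]). Let $\mathcal N_2$ be the resulting matroid on $U$. Independence in it is tested by a maximum flow.

A draw $F$ is independent in $\mathcal N_2$ exactly when some completion gives each $x$ between $\underline s_x$ and $\overline s_x$ votes, that is, when $S(F)$ meets $B$. If $\mathcal N_2$ has rank less than $n$, then $\mathrm{Pl}(B)=0$. Otherwise both matroids have rank $n$, and

$$
\mathrm{Pl}(B)=\sum_{Y\text{ common basis}}\ \prod_{(i,A)\in Y}\mathcal M_i(A).
$$

**Removing the weights.** Multiply all masses by a common denominator $D$. Each $e\in U$ then has a positive integer weight $w_e$ of polynomial length. We adapt Valiant's treatment of weights in the permanent [18].

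Build an acyclic digraph with exactly $w_e$ source-to-sink paths. To do so, take vertices $x_0,\dots,x_{\lfloor\log_2w_e\rfloor}$, with source $x_0$ and two parallel arcs from each vertex to the next. Add an arc from $x_j$ to a separate sink whenever $2^j$ occurs in the binary expansion of $w_e$. Then add a loop at each *inner* vertex, meaning each vertex other than the source and the sink.

Replace $e$ by these arcs and loops, and modify the matroids as follows.

- In $\mathcal N_1$, the arcs leaving the source become parallel copies of $e$. For each inner vertex, its outgoing arcs and its loop form a new direct summand that is uniform of rank one.
- In $\mathcal N_2$, the arcs entering the sink become parallel copies of $e$. For each inner vertex, its incoming arcs and its loop form a new direct summand that is uniform of rank one.

The new matroids have equal rank and polynomial-time independence tests. A common basis enters and leaves each inner vertex exactly once, and uses at most one arc at each source and each sink. By acyclicity, its restriction to the digraph of $e$ consists either of all the loops, or of one source-to-sink path together with the loops off that path.

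The elements $e$ for which a path is used form a common basis $Y$ of the original matroids. Conversely, each such $Y$ arises in exactly $\prod_{e\in Y}w_e$ ways. The new matroids therefore have $D^n\,\mathrm{Pl}(B)$ common bases, and Theorem A gives the FPRAS.

**Sampling.** We use self-reducibility [10]. Fixing the focal sets of some voters gives another instance of the same problem. Suppose $F_1,\dots,F_{i-1}$ have been chosen. For each focal set $A$ of voter $i$, estimate

$$
\mathcal M_i(A)\,\Pr[S(F)\cap B\ne\emptyset\mid F_1,\dots,F_{i-1},\,F_i=A]
$$

within a factor $1\pm\tau/(8n)$. Choose $F_i$ with probability proportional to these estimates, or arbitrarily if they are all zero.

When the estimates are accurate, each step is within total variation distance $\tau/(4n)$ of the correct conditional law. We make the probability that any estimate fails at most $\tau/2$. The total error over the $n$ steps is then at most $\tau$. ∎
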